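# Fresh Noise Cannot Replace Epochs in Randomized Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Ensemble Policy Optimization (REPO; Cassel et al., 2024) attains $\sqrt K$ regret in linear MDPs with aggregate bandit feedback by holding Gaussian reward perturbations fixed over long epochs. Its authors conjectured that the noise could be redrawn in every episode, making the epochs unnecessary. We refute this: the resulting algorithm has linear regret on an MDP whose dimension and horizon are polylogarithmic in $K$. Tuning does not help. On an MDP of dimension and horizon $K^{o(1)}$, the regret is linear for every noise scale, step size, restart schedule and ensemble of up to $K$ members. If the learner also uses the rewards seen during a reward-free warm-up, its worst-case regret is still at least $K^{2/3-o(1)}$.

## 1 Introduction

Adding Gaussian noise to a least-squares value estimate is a standard way to make a reinforcement learning agent explore. Value-based methods draw new noise in every episode, plan against it, and obtain $\sqrt K$ regret over $K$ episodes (Russo, 2019; Zanette et al., 2020). Noise is especially useful under Aggregate Bandit Feedback (ABF), where only the sum of an episode's rewards is revealed and the natural bonus depends on the whole trajectory (Efroni et al., 2021).

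Cassel et al. (2024) brought this technique to policy optimization in linear MDPs with ABF. Their algorithm, REPO, runs mirror descent against each member of an ensemble of perturbed critics. It keeps each perturbation for an entire epoch and restarts the policies when the epoch ends. They attribute this schedule to a technical difficulty, namely that a sum of adaptively scaled Gaussians is not Gaussian. They conjecture that a martingale central limit theorem would permit a new draw in every episode, and leave the question open.

In this paper, we show that this improvement is impossible. The conjectured algorithm has linear regret for exponentially many episodes in the horizon (Theorem 1). A superpolynomial bound survives any choice of noise scale, step size, restarts and rule for selecting among the ensemble (Theorem 2). Learning from the warm-up's rewards cannot bring the regret exponent below $2/3$ (Theorem 3). On the same instances, REPO has regret $K^{1/2+o(1)}$.

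Our main technical contribution is to identify what a mirror descent actor loses when it follows fresh noise. The critic evaluates a policy chosen before the noise was drawn, so the accumulated perturbed values are martingales. Each state passes this signal to its predecessor after subtracting its own mirror descent regret. We show that these losses never shrink, add up along a path, and grow with the signal. Inflating the noise therefore inflates the losses too.

**Related Work.** REPO builds on the warm-up of Sherman et al. (2024). Later work on ABF treats adversarial rewards in tabular MDPs (Lancewicki and Mansour, 2025) and in linear MDPs (Liu et al., 2026). Levy et al. (2026, Proposition I.13) show that layerwise regression on episode totals can mislead a policy optimizer. That failure comes from a biased estimate, whereas ours persists with per-step feedback.

The closest lower bounds for randomized exploration concern linear bandits. Thompson sampling can fail without variance inflation (Hamidi and Bayati, 2020), and ensemble sampling can fail with too few members (Janz et al., 2026). Both failures are repaired by tuning. Osband et al. (2016, 2019) argued that exploration must be consistent across the steps of an episode, using combination locks like the one we adapt. Our results concern consistency across policy updates. Lin et al. (2026) analyze an actor with an optimistic Langevin critic. Critics that clip their values, or take a pointwise maximum over samples (Ishfaq et al., 2021), are not centered and lie outside our class.

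## 2 Problem Setup

**Linear MDP.** There are finite state and action sets $\mathcal X,\mathcal A$, a horizon $H$, an initial state $x_1$, and known features $\phi(x,a)\in\mathbb R^d$ (Jin et al., 2020). At step $h$, the reward lies in $[0,1]$ and has mean $\phi(x,a)^\top\theta_h$. The next state is $x'$ with probability $\phi(x,a)^\top\psi_h(x')$. We require $\|\phi\|\le1$, $\|\theta_h\|\le\sqrt d$ and $\|\sum_{x}|\psi_h(x)|\|\le\sqrt d$.

**Aggregate Feedback and Regret.** In episode $k\in[K]$, the agent plays a Markov policy $\pi^k$ and sees its trajectory and the total reward $v^k$. Writing $V^\pi$ for the expected total reward of $\pi$ and $V^\star=\max_\pi V^\pi$, we set
$$\mathrm{Regret}=\sum_{k\in[K]}\big(V^\star-V^{\pi^k}\big).$$

## 3 Algorithms and Main Results

**Notation.** The feature at step $h$ of episode $k$ is $\phi_h^k$, and $\phi^k\in\mathbb R^{dH}$ concatenates these over $h$. For $\zeta\in\mathbb R^{dH}$, the $h$-th block is $\zeta_h$. We write $\|v\|_A^2=v^\top Av$. Throughout, $K$ exceeds a sufficiently large absolute constant.

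### 3.1 Policy Optimization with Fresh Noise

A *fresh-noise learner* has $m\le K$ members, a base step size $\eta>0$, and noise scales $\beta_r,\beta_p\ge0$ with $\beta^2:=\beta_r^2+\beta_p^2>0$. It first plays $K_0\le K/2$ warm-up episodes with arbitrary policies. Given sets of past episodes $\mathcal D^k$ and $\mathcal D_h^k$, it uses REPO's estimates:
$$\Lambda^k=HI+\sum_{j\in\mathcal D^k}\phi^j\phi^{j\top},\qquad \hat\theta^k=(\Lambda^k)^{-1}\sum_{j\in\mathcal D^k}\phi^jv^j,$$
$$\Lambda_h^k=I+\sum_{j\in\mathcal D_h^k}\phi_h^j\phi_h^{j\top},\qquad \hat\psi_h^kV=(\Lambda_h^k)^{-1}\sum_{j\in\mathcal D_h^k}\phi_h^jV(x_{h+1}^j).$$
Let $\Sigma_\circ^k=\beta_r^2(\Lambda^k)^{-1}+\beta_p^2\,\mathrm{diag}(\Lambda_1^k,\dots,\Lambda_H^k)^{-1}$.

**Algorithm 1 (fresh-noise learner).** All members start from the uniform policy. For $k=K_0+1,\dots,K$:

1. Based on the past, choose $\eta_k\in[\eta,K\eta]$ and $\Sigma^k$ with $\Sigma_\circ^k\preceq\Sigma^k\preceq2\Sigma_\circ^k$. Restart any members by resetting them to the uniform policy.
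2. Draw new perturbations $\zeta^{k,i}\sim\mathcal N(0,\Sigma^k)$ for $i\in[m]$.
3. For every $i$, set $\hat V^{k,i}_{H+1}=0$, and for $h=H,\dots,1$ set
$$w_h^{k,i}=\hat\theta_h^k+\zeta_h^{k,i}+\hat\psi_h^k\hat V_{h+1}^{k,i},\quad \hat Q_h^{k,i}=\phi^\top w_h^{k,i},\quad \hat V_h^{k,i}(x)=\sum_a\pi_h^{k,i}(a|x)\hat Q_h^{k,i}(x,a).$$
4. Play one of the policies $\pi^{k,i}$, selected by any rule.
5. Update $\pi_h^{k+1,i}(a|x)\propto\pi_h^{k,i}(a|x)\exp(\eta_k\hat Q_h^{k,i}(x,a))$.

The factor $2$ in step 1 allows the covariance to be refreshed only when a determinant doubles, as in REPO. We consider two conventions for the data.

- **Separate data**, as in REPO: $\mathcal D^k=\{K_0+1,\dots,k-1\}$ and $\mathcal D_h^k=\mathcal D_h^0\cup\mathcal D^k$, with $\mathcal D_h^0\subseteq[K_0]$. We write $\Lambda_h^0$ for the matrix built from $\mathcal D_h^0$.
- **Pooled data:** $\mathcal D_h^k=[k-1]$. Here $\mathcal D^k$ is either $\{K_0+1,\dots,k-1\}$, which discards the warm-up rewards, or $[k-1]$, which keeps them.

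### 3.2 Lower Bounds

**Theorem 1.** *There is a linear MDP with $H=O(\log K)$, $d=O(\log^{12}K)$ and $\log|\mathcal A|=O(d)$ for which the following holds. Take any fresh-noise learner that uses separate data and never restarts. Condition on any warm-up satisfying*
$$\beta_p\|\phi(x,a)\|_{(\Lambda_h^0)^{-1}}\le3\beta_r\qquad\text{for all }x,a\text{ and }h\ge2.\tag{1}$$
*Then $\mathrm{Regret}\ge K/6$ with probability at least $1-1/K$.*

This covers the conjectured algorithm. REPO's warm-up succeeds with probability at least $1-\delta/7$. On that event, (1) holds for our instance and REPO's restriction to "known" states has no effect (Appendix A).

**Theorem 2.** *There is a linear MDP with $d,H,\log|\mathcal A|\le2^{O(\sqrt{\log K})}$ for which the following holds. Every fresh-noise learner that uses pooled data and discards the warm-up rewards has $\mathrm{Regret}\ge K/6$ with probability at least $1-1/K$.*

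**Theorem 3.** *Take any fresh-noise learner that uses pooled data and keeps the warm-up rewards, and whose warm-up policies do not depend on rewards. With the features and transitions of Theorem 2, some reward function gives*
$$\mathbb E[\mathrm{Regret}]\ge K^{-o(1)}\Big(K_0+\frac K{\sqrt{K_0+1}}\Big)\ge K^{2/3-o(1)}.$$

**Discussion.** A sum of $K$ independent draws has size $\sqrt K$, while estimation errors can accumulate linearly. The natural repair is thus to inflate the noise by $\sqrt K$. The theorems rule out this and every other scale. Theorem 3 recovers the trade-off of an algorithm that commits to a policy after its warm-up.

Theorem 2 also holds with per-step feedback, because all rewards used by the learner are zero. With $\beta_r=0$, the perturbation has the covariance used in randomized least-squares value iteration. That method chooses its policy after seeing the noise, whereas Algorithm 1 evaluates a policy chosen before.

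These are lower bounds for a class of algorithms, and our instances have exponentially many actions in $d$. We leave open the case of few actions, and the smallest number of updates for which a perturbation must be kept.

## 4 Analysis

This section gives the construction and the main ideas. Full proofs are in Appendices A–D.

### 4.1 The Hard Instance

Given $H=K^{o(1)}$, set
$$\ell=\lceil20\log K\rceil,\quad q=e^{-\ell},\quad\rho=1/H,\quad\kappa=H^2\ell^2,\quad D=(200H\kappa\ell)^2,\quad d=D+2.$$
Let $U_0$ be the $2D$ signed standard basis vectors of $\mathbb R^D$. Let $U\supseteq U_0$ be a symmetric $1/2$-net of the unit sphere with $2^D\le|U|\le12^D$. Then $\max_{u\in U}u^\top B\ge\|B\|/2$ for all $B$.

The actions are $\mathrm{go}$ and the *exits* $u\in U$. Define $\phi_{\rm go}=(1,0,0)$ and $\phi_u=(0,1,u)/\sqrt2$ for $u\in U\cup\{0\}$. For $w\in\mathbb R^d$, we write $w^U$ for its last $D$ coordinates.

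| State | Features |
|---|---|
| $x_1$ | $\phi_{\rm go}$ for every action |
| $x_{\rm gate}$ | $\phi_{\rm go}$ for go, and $\phi_u$ for exit $u$ |
| $y_u$, for $u\in U_0\cup\{0\}$ | $\phi_u$ for every action |

At every step, $\psi(x_{\rm gate})=(1-\rho)\phi_{\rm go}$, $\psi(y_u)=\frac\rho{2D}\phi_{\rm go}$ for $u\in U_0$, $\psi(y_0)=2\phi_0$ and $\psi(x_1)=0$. So $\phi_{\rm go}$ leads to $x_{\rm gate}$ with probability $1-\rho$, and otherwise to a uniform $y_u$ with $u\in U_0$. We call this distribution $P$. Every $\phi_u$ leads to the sink $y_0$. Since $\|\sum_x|\psi(x)|\|=\sqrt3$, the normalization holds.

*Gate $h$* is the state $x_{\rm gate}$ at step $h\in\{2,\dots,H\}$, and $p_h$ is a policy's probability of go there. The *goal* is to use $\phi_{\rm go}$ at step $H$. A policy reaches it with probability $(1-\rho)^{H-1}\prod_hp_h$, and $(1-\rho)^{H-1}\ge1/e$.

In Theorems 1 and 2, the goal pays $1$ and all other rewards are $0$. A policy with some $p_h\le q$ then has regret at least $1/3$ per episode.

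### 4.2 Scores and Tolls

Let $\mathcal F_k$ contain everything up to the end of episode $k$. Means, variances and standard deviations (sd) of episode-$k$ quantities are conditional on $\mathcal F_{k-1}$.

A *run* $(i,\tau)$ is a copy of member $i$ that restarts at episode $\tau$ and never again. It uses the actual data, step sizes and noise $\zeta^{k,i}$. Every policy $\pi^{k,i}$ belongs to one of these at most $K^2$ runs.

Fix a run and a constant $\gamma\ge0$, which is zero except in Theorem 3. In each episode, define
$$g_h=\hat Q_h(x_{\rm gate},\mathrm{go})-\hat V_h(y_0)+\gamma,\qquad b_h=w_h^U/\sqrt2,$$
$$z_h=\hat V_h(x_{\rm gate})-\hat V_h(y_0)-\gamma,\qquad \xi_h=g_h-(1-\rho)z_{h+1}\quad(h<H).$$
Up to a common shift, the Q-values at gate $h$ are $g_h$ for go and $u^\top b_h+\gamma$ for exit $u$. Hence
$$z_h=p_hg_h+\sum_{u\in U}\pi_h(u|x_{\rm gate})(u^\top b_h+\gamma)-2\gamma.\tag{2}$$
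All these quantities are conditionally Gaussian. An episode satisfies the *drift condition* if, for every evaluated policy and every $h$,
$$\|\mathbb Eb_h\|\le\gamma,\qquad\mathbb E\xi_h\le0,\qquad\mathbb Eg_H\le0.$$
By (2) and backward induction, this implies $\mathbb Eg_h\le0$ and $\mathbb Ez_h\le0$. It holds with $\gamma=0$ whenever $\hat\theta^k=0$.

Let $G_h^t=\sum_{k=\tau}^t\eta_kg_h^k$, and define $Z_h^t,\Xi_h^t$ likewise from $z_h,\xi_h$. Define $B_h^t$ likewise from the centered vectors $b_h-\mathbb Eb_h$, and let $W^t=\sum_{k=\tau}^t\eta_k^2$. The *soft value* and the *toll* of gate $h$ are
$$F_h^t=\log\Big(e^{G_h^t}+\sum_{u\in U}e^{\sum_{k=\tau}^t\eta_k(u^\top b_h^k+\gamma)}\Big),\qquad R_h^t=F_h^t-Z_h^t.$$
Thus $p_h^{t+1}=e^{G_h^t-F_h^t}$. Gate $h$ is *open at time $t$* if $p_h^{t+1}>q$, and *closed* otherwise. All gates are closed at time $\tau-1$.

**Lemma 4.** *The toll is positive and nondecreasing in $t$. If the drift condition holds in episodes $\tau,\dots,t$, then $F_h^t\ge\max\{2H\ell,\|B_h^t\|/2\}$, and $G_h^t\le F_h^t/2$ implies that gate $h$ is closed.*

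*Proof.* Initially $R_h=\log|\mathcal A|$. Jensen's inequality and (2) give $F_h^t-F_h^{t-1}\ge\eta_t(z_h^t+2\gamma)$, so $R_h$ is nondecreasing.

Under the drift condition, the exponent of exit $u$ is at least $u^\top B_h^t$. The net property gives $F_h^t\ge\|B_h^t\|/2$. Symmetry of $U$ gives $F_h^t\ge\log|U|\ge2H\ell$. Finally, $G_h^t\le F_h^t/2$ gives $p_h^{t+1}\le e^{-H\ell}\le q$. ∎

### 4.3 Overview

**Without restarts.** The score $G_h$ of go is a martingale of size roughly $\sqrt t$. At a gate that has not been visited, the best exit has a score of order $\sqrt{Dt}$. This lead survives until $t$ doubles, so the learner passes only $O(\log K)$ gates.

**With restarts or arbitrary data.** Early gates may now be well explored while a later gate is still noisy, and the later noise can open them. However, a gate passes on only $Z_h=F_h-R_h$. Its toll is at least the largest amount by which $Z_h$ has ever been negative, much as local time enters Tanaka's formula.

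A martingale that must rise by $\lambda$ has a constant chance of first falling by $\lambda$, which leaves a permanent toll. We deduce that lengthening a stretch of gates by a constant factor multiplies the signal needed to open it by $2^{\Omega(\sqrt{\log K})}$. The possible signals span only a polynomial range.

## A Proof of Theorem 1

We first compute the critic, then prove the regret bound and apply it to REPO.

**The critic.** For a set of episodes $\mathcal D$, let $N_h(\mathcal D)$ count those that use $\phi_{\rm go}$ at step $h-1$. This count is nonincreasing in $h$. Put $\omega(N)=D/(D+N)$.

Fix an episode and a policy, and write
$$\vartheta=\hat\theta+\zeta,\qquad\mu_h=2\phi_0^\top\Lambda_h^{-1}\phi_0\in[0,1],\qquad c_h=2(\Lambda_h^{-1}\phi_0)^U.$$
Let $\hat P_h$ be the empirical law of the successors of $\phi_{\rm go}$ at step $h$ in $\mathcal D_h^k$, multiplied by $N/(N+1)$, where $N=N_{h+1}(\mathcal D_h^k)$.

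**Lemma 5.** *For $h\ge2$,*
$$\sqrt2\,b_h=\vartheta_h^U-c_h\hat V_{h+1}(y_0),\tag{3}$$
$$\xi_h=(\phi_{\rm go}-\phi_0)^\top\vartheta_h+(\hat P_h-P)\hat V_{h+1}+\mu_h\hat V_{h+1}(y_0)+(2-\rho)\gamma\quad(h<H).\tag{4}$$
*Each $\hat Q_h(x,a)$, and each $v^\top b_h$ with $\|v\|=1$, is linear in $(\vartheta_2,\dots,\vartheta_H)$ with coefficient norm at most $2\sqrt H$. Moreover, with $C=\mathrm{Cov}(\zeta_h^U)$,*
$$\mathrm{tr\,Cov}(b_h)\ge\tfrac12(\mathrm{tr}\,C-\|C\|),\qquad \mathrm{tr}\,C\ge\tfrac DH\big(\beta_r^2\omega(N_h(\mathcal D^k))+\beta_p^2\omega(N_h(\mathcal D_h^k))\big).\tag{5}$$

*Proof.* Since $\phi_{\rm go}$ is orthogonal to every $\phi_u$, we have $\phi_{\rm go}^\top\hat\psi_hV=\hat P_hV$. Since $2\phi_0^\top\phi_u=1$, the features other than $\phi_{\rm go}$ observed at step $h$ sum to $2(\Lambda_h-I)\phi_0$. Therefore
$$\phi_u^\top\hat\psi_hV=(1-2\phi_u^\top\Lambda_h^{-1}\phi_0)V(y_0).$$
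This gives (3) and $\hat V_h(y_0)=\phi_0^\top\vartheta_h+(1-\mu_h)\hat V_{h+1}(y_0)$. Symmetry of $U_0$ gives $P\hat V_{h+1}=\hat V_{h+1}(y_0)+(1-\rho)(z_{h+1}+\gamma)$, and (4) follows.

Put $L_h=\sum_{j\ge h}\|\vartheta_j\|$. Backward induction gives $|\hat V_h(y_0)|\le L_h/\sqrt2$, then $\|b_h\|\le L_h$ and $|\hat Q_h|\le2L_h$. Cauchy–Schwarz yields the coefficient bound.

Projecting (3) orthogonally to $c_h$ proves the first part of (5). For the second, a principal block of an inverse dominates the inverse of that block. Also, $\mathrm{tr}(M^{-1})\ge D^2/\mathrm{tr}\,M$ for a positive definite $D\times D$ matrix $M$. The relevant block of $\Lambda^k$ or $\Lambda_h^k$ has trace at most $HD+N_h$, with $N_h$ counted in the corresponding dataset. ∎

**A large soft value.** Suppose that the drift condition and the conclusion of Lemma 11 hold, and that
$$\sum_{k\le t}\eta_k^2\|\mathrm{Cov}(b_h^k)\|\le\kappa S,\qquad\sum_{k\le t}\eta_k^2\,\mathrm{tr\,Cov}(b_h^k)\ge\frac{DS}{8H}.$$
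By the choice of $D$, Lemma 11 with $v=\kappa S$ gives $\|B_h^t\|^2\ge DS/(16H)$. Lemma 4 then gives
$$F_h^t\ge24H\sqrt{\kappa\ell S}.\tag{6}$$

**Regret bound.** Take $H=\lceil3\log_2K\rceil+1$ and $\tau=K_0+1$. Stop all sums after the first post-warm-up visit to the goal. Until then $\hat\theta^k=0$, so the drift condition holds with $\gamma=0$.

We have $\phi_0=(\phi_u+\phi_{-u})/2$ and $(0,0,u)=(\phi_u-\phi_{-u})/\sqrt2$, and $2\,\mathrm{conv}(U)$ contains the unit ball. So (1) implies $\beta_p\|w\|_{(\Lambda_h^0)^{-1}}\le16\beta_r$ for all unit $w$ and $h\ge2$. The covariance of $(\zeta_2,\dots,\zeta_H)$ thus has norm $O(\beta_r^2)$. By Lemma 5,
$$\mathrm{Var}(g_h)\le\kappa\beta_r^2,\qquad\mathrm{Cov}(b_h)\preceq\kappa\beta_r^2I.$$

Let $t_h$ be the first post-warm-up episode that uses $\phi_{\rm go}$ at step $h-1$. For $k\le t_h$, (5) gives $\mathrm{tr\,Cov}(b_h^k)\ge D\beta_r^2/(4H)$.

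Apply Lemmas 10 and 11 to all members and gates, with $v_0=\eta^2\beta_r^2$. If $t\le t_h$ or $W^t\le2W^{t_h}$, then (6) holds with $S=\beta_r^2W^t$, while $G_h^t\le2\sqrt{\kappa\ell S}$. So gate $h$ is closed at time $t$.

Except with probability $KHq$, go is never sampled at a closed gate. Hence $W^{t_{h+1}}>2W^{t_h}$ whenever $t_{h+1}$ is finite. Opening gate $H$ would require $W^t>2^{H-1}\eta^2\ge K^3\eta^2$, which is impossible.

The goal is therefore never visited, and each of the last $K-K_0\ge K/2$ episodes has regret at least $1/3$. The failure probabilities sum to less than $1/K$. ∎

**Application to REPO.** Mark REPO's parameters with primes. They satisfy $\beta_p'=6\sqrt H\beta_r'\beta_w'$ and correspond to $\beta_r=\sqrt2\beta_r'$ and $\beta_p=\sqrt{2H}\beta_p'$.

REPO calls a state known at step $h$ if all its features have $(\Lambda_h^0)^{-1}$-norm at most $1/(2\beta_w'H)$. It sets the Q-values of other states to zero. On our instance its warm-up lasts $\tilde O(\sqrt K)$ episodes. With probability $1-\delta/7$, the warm-up ensures that at each step every policy is at an unknown state with probability at most $\epsilon_{\rm cov}=\tilde O(K^{-1/2})$ (Cassel et al., 2024, Appendix B).

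Every state that is reachable at a given step can be reached there with probability at least $1/(2eDH)>\epsilon_{\rm cov}$. So all reachable states are known, including every gate. Finally, $\beta_p/(2\beta_w'H)=3\beta_r$, which gives (1).

## B Proof of Theorem 2

### B.1 Proof of the Theorem

Set
$$r=\lceil2\sqrt{\log_2K}\rceil,\quad n_0=1,\quad n_{j+1}=31n_j+2^{r+6}+1,\quad M=\lceil(3\log_2K+2)^2\rceil.$$
Take $H=1+M(8\ell n_r+1)=2^{O(\sqrt{\log K})}$. Split the gates into $M$ consecutive *segments* of length $8\ell n_r+1$. Until the regret bound, the rewards and $\gamma$ are arbitrary, and either pooled convention is allowed.

Define
$$s_h^k=\beta_r^2\omega(N_h(\mathcal D^k))+\beta_p^2\omega(N_h([k-1])),\qquad S_h^t=\sum_{k=\tau}^t\eta_k^2s_h^k.$$
Then $s_h^k\in[\beta^2/(K+1),\beta^2]$ is nondecreasing in $h$ and nonincreasing in $k$.

**Good event.** Episode $k$ is *well sampled* if the following hold for both $\mathcal D\in\{\mathcal D^k,[k-1]\}$ and all $2\le h\le H$. They concern the step-$h$ states of the $N=N_h(\mathcal D)$ episodes being counted.

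- If $N\ge16DH\ell$, each $y_u$ with $u\in U_0$ occurs at least $N/(4DH)$ times.
- If $N\ge1$, their empirical law is within $\sqrt{6D/N}$ of $P$ in $\ell_1$.

**Lemma 6.** *With probability at least $1-K^{-3}$, every episode is well sampled. In a well-sampled episode, for every policy,*
$$\mathrm{Var}(g_h)\le32H\beta^2,\quad\mathrm{Var}(\xi_h)\le\kappa s_{h+1},\quad\mathrm{Cov}(b_h)\preceq\kappa s_hI,\quad\mathrm{tr\,Cov}(b_h)\ge\frac{Ds_h}{4H}.$$

The proof is in Appendix B.2.

Let $k^\dagger$ be the first post-warm-up episode that is not well sampled or violates the drift condition, or $K+1$ if there is none. The event $\{k<k^\dagger\}$ is in $\mathcal F_{k-1}$. Replace all increments from $k^\dagger$ onward by zero.

Apply Lemma 10 to $G_h,Z_h,\Xi_h$ and Lemma 11 to $B_h$, with $v_0=\eta^2\beta^2/(K+1)$. With probability at least $1-K^{-3}$, their conclusions hold for all runs and gates. In particular, for $t<k^\dagger$,
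$$F_h^t\ge24H\sqrt{\kappa\ell S_h^t},\qquad\Xi_h^t\le2\sqrt{\kappa\ell S_{h+1}^t}.\tag{7}$$

**Tolls add up.** Fix a run and a segment $J$. Call $t\ge\tau$ *admissible* if $t<k^\dagger$ and, at every time up to $t$, the conclusions of Lemmas 10 and 11 hold for this run and $S_{\max J}\le4S_{\min J}$.

For an interval $I\subseteq J$, let $T_I$ be the first admissible time at which all its gates are open, or $\infty$ if there is none. This is a stopping time. Write $T_h=T_{\{h\}}$ and $\lambda_0=\sqrt{v_0}$.

**Lemma 7.** *Let $h\in J$.*

1. *If $h<H$ is open at an admissible time $t$, then $F_{h+1}^t\ge F_h^t+R_{h+1}^t/2$.*
2. *If $h$ is open at an admissible time $t$, then $F_h^t\le K^3\lambda_0$.*
3. *If $T_h<\infty$, then $R_h^{T_h}\ge\max\{|Z_h^{T_h}|,\lambda_0\}$.*
4. *If $I\subseteq J$, $h<\min I$ and $T_h<\infty$, then $T_I<T_h$.*

*Proof.* (1) Openness gives
$$F_h^t<G_h^t+\ell=(1-\rho)(F_{h+1}^t-R_{h+1}^t)+\Xi_h^t+\ell.$$
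By (7) and Lemma 4, each of the last two terms is at most $\rho F_{h+1}^t/2$.

(2) Lemmas 4, 6 and 10 give $F_h^t<2G_h^t\le4\sqrt{32H\ell\beta^2W^t}\le K^3\lambda_0$.

(3) For $k\le T_h$ we have $p_h^k\le q$. By (2),
$$\mathrm{sd}(z_h^k)\le q\beta\sqrt{32H}+\sqrt{\kappa s_h^k}\le2\sqrt{\kappa s_h^k}.$$
So at time $T_h$ we have $Z_h\le4\sqrt{\kappa\ell S_h}\le F_h/2$. Hence $R_h\ge F_h/2\ge\max\{Z_h,\lambda_0\}$, and also $R_h=F_h-Z_h\ge-Z_h$.

(4) Let $t=T_h$ and suppose $T_I\ge t$. For each $k\le t$, some $j\in I$ has $p_j^k\le q$. Unroll
$$\mathrm{sd}(g_{h'})\le\mathrm{sd}(z_{h'+1})+\sqrt{\kappa s_{h'+1}},\qquad\mathrm{sd}(z_{h'})\le p_{h'}\,\mathrm{sd}(g_{h'})+\sqrt{\kappa s_{h'}}$$
from $h$ to $j$. This gives $\mathrm{sd}(g_h^k)\le3H\sqrt{\kappa s_{\max J}^k}$. The total conditional variance of $G_h^t$ is therefore at most $36H^2\kappa S_h^t$. Lemma 10 and (7) give $G_h^t\le12H\sqrt{\kappa\ell S_h^t}\le F_h^t/2$. Gate $h$ is then closed, a contradiction. ∎

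**Long intervals are expensive.** An interval $I\subseteq J$ is *$\lambda$-cheap* if $T_I<\infty$ and $\sum_{h\in I}R_h^{T_I}<\lambda$. Put $\sigma_I=\min_{h\in I}T_h$ and $\lambda_j=2^{rj}\lambda_0$.

**Lemma 8.** *If $|I|=n_j$, then $\Pr[I\text{ is }\lambda_j\text{-cheap}\mid\mathcal F_{\sigma_I}]\le7/8$. If $I$ contains $n$ disjoint intervals of length $n_j$, the probability given $\mathcal F_{\sigma_I}$ that all are $\lambda_j$-cheap is at most $(7/8)^n$.*

*Proof.* For each $j$, the first claim implies the second. Indeed, if $I'$ lies entirely before $I''$, Lemma 7(4) gives $T_{I''}\le\sigma_{I'}$. So the cheapness of $I''$ is determined by $\mathcal F_{\sigma_{I'}}$, and we may condition successively.

We prove the first claim by induction. For $j=0$, Lemma 7(3) shows that the event is empty.

Let $|I|=n_{j+1}$ and $\lambda=\lambda_j$. Split $I$ into its first gate, then 31 intervals of length $n_j$, then a final interval $I^*$ of length $2^{r+6}$. The probability that all 31 intervals are $\lambda$-cheap is at most $(7/8)^{31}\le1/56$.

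Call $h\in I^*$ *lucky* if $T_h<\infty$ and, after $T_h$, the process $Z_h^t-Z_h^{T_h}$ reaches $[\lambda/4,\infty)$ before $(-\infty,-\lambda/4]$. By Lemma 12, this has conditional probability at most $3/4$. By Markov's inequality, more than $7/8$ of the gates in $I^*$ are lucky with probability at most $6/7$.

Suppose that $I$ is $\lambda_{j+1}$-cheap but one of the 31 intervals is not $\lambda$-cheap. Let $t=T_I$. Tolls are nondecreasing, so that interval's tolls sum to at least $\lambda$ at time $t$. Summing Lemma 7(1) gives $F_h^t\ge\lambda/2$ for every $h\in I^*$.

Consider $h\in I^*$ with $R_h^t<\lambda/8$. Lemma 7(3) gives $|Z_h^{T_h}|<\lambda/8$. At all times up to $t$ we have $Z_h=F_h-R_h>-\lambda/8$, while $Z_h^t>3\lambda/8$. So $h$ is lucky.

Since $|I^*|\lambda/64=\lambda_{j+1}$, fewer than $1/8$ of the gates in $I^*$ can have $R_h^t\ge\lambda/8$. Thus more than $7/8$ of them are lucky. The total probability is at most $1/56+6/7=7/8$. ∎

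**Proposition 9.** *With probability at least $1-K^{-2}$, every episode is well sampled and the following holds for all $K_0<k<k^\dagger$. The played policy has $p_h\le q$ for some $h$, and it misses the goal.*

*Proof.* Split a segment $J$ into its first gate and $8\ell$ intervals of length $n_r$. If $T_J<\infty$, Lemma 7(1) and (2) show that these intervals have total toll at most $2K^3\lambda_0<\lambda_r$ at time $T_J$. All of them are then $\lambda_r$-cheap. By Lemma 8, this has probability at most $(7/8)^{8\ell}\le q$. A union bound gives $T_J=\infty$ for all runs and segments, except with probability $K^3q$.

Next, every run has a segment with $S^t_{\max J}\le4S^t_{\min J}$ for all $t$. To see this, let $\tau_j$ be the first time at which $W^t\ge2^j\eta^2$, for $0\le j\le3\log_2K$. Since $S_H\le(K+1)S_2$, at most $\log_2(K+1)$ segments have $S_{\max J}>2S_{\min J}$ at time $\tau_j$. By the choice of $M$, some segment avoids this at every $\tau_j$.

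For any $t$, choose $j$ with $2^j\eta^2\le W^t<2^{j+1}\eta^2$. As $s_h^k$ is nonincreasing in $k$, we have $S_h^t\le2S_h^{\tau_j}$. For the segment just found,
$$S^t_{\max J}\le2S^{\tau_j}_{\max J}\le4S^{\tau_j}_{\min J}\le4S^t_{\min J}.$$

On the good event, every $t<k^\dagger$ is admissible for this segment, so one of its gates is closed at each such time. Finally, except with probability $Kq$, no policy with a closed gate reaches the goal. ∎

**Regret bound.** Take $\gamma=0$. Until the goal is visited after the warm-up, $\hat\theta^k=0$ and the drift condition holds. On the event of Proposition 9, this forces $k^\dagger=K+1$. Every post-warm-up episode then has regret at least $1/3$, which proves Theorem 2. ∎

### B.2 Proof of Lemma 6

Successive successors of $\phi_{\rm go}$ at a fixed step are i.i.d. with law $P$. For a fixed count $N$ and state $y_u$, the first sampling condition fails with probability at most $q$, by the Chernoff bound. For $N$ samples on $n$ points, the $\ell_1$ error exceeds $\epsilon$ with probability at most $2^ne^{-N\epsilon^2/2}$ (Weissman et al., 2003). So the second condition also fails with probability at most $q$. A union bound proves the first claim.

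Fix a well-sampled episode. Since $\|\Sigma^k\|\le2\beta^2$, Lemma 5 bounds the variance of every Q-value by $8H\beta^2$. This gives the bound on $g_h$.

Let $\Phi(h,u)$ concatenate the features of the trajectory that uses $\phi_{\rm go}$ before step $h$, $\phi_u$ at step $h$, and $\phi_0$ afterward. Let $\Pi_h$ project onto the last $D$ coordinates of block $h$. Then
$$\sum_{u\in U_0}\Phi(h,u)\Phi(h,u)^\top=2D\,\Phi(h,0)\Phi(h,0)^\top+\Pi_h,\qquad\sum_{u\in U_0}\phi_u\phi_u^\top=\mathrm{diag}(0,D,I).$$
Use the first sampling condition when $N_h\ge16DH\ell$, and the regularizer otherwise. For $w=\Phi(h,0)$, and for unit $w$ in the range of $\Pi_h$, we obtain
$$\|w\|^2_{\Lambda^{-1}}\le17H\ell\,\omega(N_h(\mathcal D^k)).\tag{8}$$
Write $\omega_h=\omega(N_h([k-1]))$. In the same way, $\|w\|^2_{\Lambda_h^{-1}}\le17H\ell\omega_h$ for unit $w\perp\phi_{\rm go}$. Also $\|\phi_{\rm go}\|^2_{\Lambda_h^{-1}}\le\omega_{h+1}$. Together with the second sampling condition, this gives
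$$\mu_h,\ \|c_h\|=O(\min\{1,H\ell\omega_h\}),\qquad\|\hat P_h-P\|_1=O(\sqrt{\omega_{h+1}}).\tag{9}$$

The vector $\Phi(h+1,0)-\Phi(h,0)$ equals $\phi_{\rm go}-\phi_0$ in block $h$ and vanishes elsewhere. Hence
$$\mathrm{Var}\big((\phi_{\rm go}-\phi_0)^\top\zeta_h\big)=O(H\ell s_{h+1}),\qquad\|\mathrm{Cov}(\zeta_h^U)\|=O(H\ell s_h).$$
Since $\mathcal D^k\subseteq[k-1]$, we have $\beta^2\omega_h\le s_h$. Substituting into (3) and (4), the triangle inequality for standard deviations gives $\mathrm{Var}(\xi_h)=O(H^2\ell s_{h+1})$ and $\|\mathrm{Cov}(b_h)\|=O(H^2\ell s_h)$. For large $K$, these are within the stated bounds. The trace bound follows from (5). ∎

## C Proof of Theorem 3

**Cost of the warm-up.** Consider the two reward functions $\theta_2=\phi_{\rm go}$ and $\theta_2=2\phi_0$, each with all other rewards zero. Their optimal values are $1-\rho$ and $1$, and the two values of any policy sum to $1$. The warm-up behaves identically under both. Under one of them, its expected regret is at least $K_0/4$.

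It remains to find rewards that force regret $K^{1-o(1)}/\sqrt{K_0+1}$. Let $N$ be the number of warm-up visits to the goal. Its law does not depend on the rewards. Put $n_*=D^c=K^{o(1)}$, for an absolute constant $c$ chosen below.

**Few visits.** Suppose $\Pr[N\le n_*]\ge1/2$. Let the goal pay a Bernoulli reward of mean $1/(2n_*)$, and let all other rewards be zero. With probability at least $1/4$, the warm-up sees no reward. The proof of Theorem 2 then applies and gives expected regret $\Omega(K/n_*)$.

**Many visits.** Otherwise, some $n\in[n_*,K_0]$ has $\Pr[n\le N\le2n]=\Omega(1/\log K)$. Set $\Delta=n^{-1/2}$, $\gamma=\Delta/(30H)$, and
$$\theta_1=0,\qquad\theta_h=6\gamma\phi_0\quad(2\le h<H),\qquad\theta_H=(\tfrac12+\Delta)\phi_{\rm go}+\phi_0.$$
The goal reward is Bernoulli and all other rewards are deterministic.

A trajectory that misses the goal earns between $1/2$ and $1/2+\Delta/10$. So $V^\star\ge1/2+\Delta/e$, and a policy with some $p_h\le q$ has regret at least $\Delta/4$.

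Let $\hat r$ be the average goal reward in the warm-up. By the Berry–Esseen theorem, the event
$$\mathcal E=\{n\le N\le2n,\ \ \tfrac12-\Delta\le\hat r\le\tfrac12-\tfrac\Delta2\}$$
has probability $\Omega(1/\log K)$. We verify the drift condition on $\mathcal E$, in every well-sampled episode until the goal is visited again. Below, $\lesssim$ hides factors $D^{O(1)}$, with an exponent that does not depend on $c$.

*Reward estimate.* Let $\tilde\theta$ be $\theta$ with $1/2+\Delta$ replaced by $\hat r$. All goal trajectories have the same features $\Phi(H+1,0)$, and all other totals are noiseless. Hence $\hat\theta=\tilde\theta-H\Lambda^{-1}\tilde\theta$, and $\|\hat\theta\|\le\|\tilde\theta\|\le2$.

The span $\mathcal S$ of all trajectory features is invariant under $\Lambda$. It has an orthogonal basis of vectors of norm at least $1$, consisting of:

- the coordinate vectors in the ranges of $\Pi_2,\dots,\Pi_H$;
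- the vectors $\delta_h=\Phi(h+1,0)-\Phi(h,0)$, for $2\le h\le H$;
- the vector $\Phi(2,0)+\frac13\sum_h\delta_h$.

Every count $N_h$ is at least $n$. By (8) and $\|\Phi(H+1,0)\|^2_{\Lambda^{-1}}\le1/n$, each basis vector has squared $\Lambda^{-1}$-norm $\lesssim1/n$. Taking the trace on $\mathcal S$ gives $\|\Lambda^{-1}w\|\lesssim\|w\|/n$ for $w\in\mathcal S$. Consequently,
$$\|\hat\theta_h^U\|\lesssim1/n,\qquad|(\phi_{\rm go}-\phi_0)^\top(\hat\theta_h-\tilde\theta_h)|\lesssim1/n.$$

*Drift.* Lemma 5 gives $|\mathbb E\hat V_h|\le4\sqrt H$. Equations (3), (4) and (9) now give
$$\|\mathbb Eb_h\|\lesssim\frac1n,\qquad\big|\mathbb Eg_H-(\hat r-\tfrac12+\gamma)\big|\lesssim\frac1n,$$
$$\big|\mathbb E\xi_h+(1+\rho)\gamma-(\hat P_h-P)\mathbb E\hat V_{h+1}\big|\lesssim\frac1n.$$

Since $\|\hat P_h-P\|_1\lesssim n^{-1/2}$, we first obtain $|\mathbb E\xi_h|\lesssim n^{-1/2}$. Then (2) gives $|\mathbb Ez_h|\lesssim n^{-1/2}$. So $\mathbb E\hat V_{h+1}$ varies by $\lesssim n^{-1/2}$ over the support of $P$. The mass of $\hat P_h$ is within $1/n$ of $1$, and therefore $|(\hat P_h-P)\mathbb E\hat V_{h+1}|\lesssim1/n$.

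Choose $c$ large enough that each of these errors is at most $\gamma/2$ when $n\ge D^c$. Then $\|\mathbb Eb_h\|\le\gamma$, $\mathbb E\xi_h\le0$ and $\mathbb Eg_H\le0$, which is the drift condition.

**Regret bound.** On the intersection of $\mathcal E$ with the event of Proposition 9, we have $k^\dagger=K+1$ and $\mathrm{Regret}\ge K\Delta/8$. The expected regret is thus $\Omega\big(K/(\sqrt{K_0}\log K)\big)$. Taking the worse of this reward function and the one for the warm-up proves the theorem. ∎

## D Technical Tools

The following martingale facts are standard. All sums have at most $K$ terms, and Gaussian increments may be degenerate.

**Lemma 10.** *Let $Y^t$ be a sum of conditionally Gaussian increments with nonpositive conditional means and total conditional variance $\langle Y\rangle^t$. Fix $v_0>0$. With probability at least $1-Kq$, we have $Y^t\le2\sqrt{\ell v}$ for all $t$ and all $v\in[v_0,K^{10}v_0]$ with $\langle Y\rangle^t\le v$.*

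*Proof.* Fix $\bar v$ and apply Ville's inequality to $\exp(\alpha Y^t-\alpha^2\langle Y\rangle^t/2)$ with $\alpha=\sqrt{2\ell/\bar v}$. With probability at least $1-q$, we have $Y^t\le\sqrt{2\ell\bar v}$ whenever $\langle Y\rangle^t\le\bar v$. Take a union bound over the $O(\log K)$ values $\bar v=2^jv_0$. ∎

**Lemma 11.** *Let $B^t=\sum_{k\le t}\chi^k\in\mathbb R^D$, where $\chi^k$ is conditionally $\mathcal N(0,C^k)$. With probability at least $1-K^3q$, for all $t$ and all $v\in[v_0,K^5v_0]$ with $\sum_{k\le t}\|C^k\|\le v$,*
$$\|B^t\|^2\ge\sum_{k\le t}\mathrm{tr}\,C^k-10\ell\sqrt D\,v.$$

*Proof.* Expand $\|B^t\|^2=\sum_k\|\chi^k\|^2+2\sum_k(B^{k-1})^\top\chi^k$. By Laurent and Massart (2000, Lemma 1), each $k$ satisfies $\|\chi^k\|^2\ge\mathrm{tr}\,C^k-2\sqrt{\ell D}\|C^k\|$, except with probability $q$.

Lemma 10, applied to both signs of each coordinate, gives $\|B^k\|^2\le4D\ell v$ for all $k\le t$. The sum $\sum_k(B^{k-1})^\top\chi^k$ then has total conditional variance at most $4D\ell v^2$. By Lemma 10 again, it is at least $-4\ell\sqrt D\,v$. ∎

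**Lemma 12.** *Let $\lambda>0$. A process started at $0$, with conditionally Gaussian increments of nonpositive conditional mean, reaches $[\lambda,\infty)$ before $(-\infty,-\lambda]$ with probability at most $3/4$.*

*Proof.* Scale so that $\lambda=1$. Let $f(x)=0$ for $x\le-1$, and $f(x)=\min\{1,(3+x)/4\}$ otherwise.

For $|x|<1$ and $s\ge0$, we have $f(x+s)+f(x-s)\le2f(x)$. If $x-s\le-1$, this follows from $f(x)\ge1/2$. Otherwise it follows from concavity on $(-1,\infty)$.

Centered Gaussians are symmetric and $f$ is nondecreasing. So $f$ applied to the process, stopped on leaving $(-1,1)$, is a supermartingale. Its initial value is $3/4$. ∎
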